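# Short proofs of contention resolution bounds for hypergraph matching, knapsack, and $k$-column sparse packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sergeev's thesis on contention resolution has three main theorems, one each for hypergraph matching, knapsack, and $k$-column sparse packing. We derive all three, in a few lines each, from one rule: every element draws a random label and is discarded if another sampled element blocks it. Random times give a monotone $\big(b,\frac{1-e^{-bk}}{bk}\big)$-balanced scheme for hypergraph matchings. Adding random slots gives the bound $\frac{1-e^{-2}}{2}$ for class-$k$ knapsack instances. Random points on a circle give a monotone $\frac1{4k}$-balanced scheme for the natural relaxation of $k$-column sparse packing, where the thesis obtains $\frac1{4k+o(k)}$ without monotonicity. We also recover or improve the remaining knapsack schemes of the thesis, and show that the natural $k$-column sparse relaxation has integrality gap at most $2k+1$.

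## 1 Introduction

### 1.1 Contention resolution schemes and correlation gap

Consider a down-closed family $\mathcal F\subseteq 2^E$ on a finite ground set, with a relaxation $P\subseteq[0,1]^E$. For $x\in[0,1]^E$, the random set $R(x)$ contains each $e$ independently with probability $x_e$. Contention resolution makes this set feasible while giving every element a fair chance to stay.

**Definition 1.1** (CRS, [7]). Let $b\in(0,1]$. A *$(b,c)$-balanced contention resolution scheme* for $P$ maps each $x\in bP$ and $A\subseteq\operatorname{supp}(x)$ to a random feasible set $\pi_x(A)\subseteq A$, such that
$$\Pr[e\in\pi_x(R(x))\mid e\in R(x)]\ge c\qquad\forall e\in\operatorname{supp}(x).$$
It is *monotone* if $\Pr[e\in\pi_x(A)]\ge\Pr[e\in\pi_x(B)]$ whenever $e\in A\subseteq B$. When $b=1$, we say *$c$-balanced*.

The *correlation gap* of $P$ is the largest $c$ such that, for all $x\in P$ and weights $v\ge0$, the heaviest feasible subset of $R(x)$ has expected weight at least $c\sum_e v_ex_e$. By linearity of expectation, a $c$-balanced CRS shows that the correlation gap is at least $c$.

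### 1.2 Hypergraph matching problem

Let $H=(V,E)$ have non-empty, possibly parallel hyperedges of size at most $k$. Its fractional matching polytope is
$$P(H)=\Big\{x\ge0:\sum_{e\ni v}x_e\le1\ \ \forall v\in V\Big\}.$$
Brubach et al. [4] obtain balancedness $\frac{1-e^{-k}}k$. Sergeev [15, Theorems 3.1 and 3.2] proves the corresponding correlation gap bound by a differential inequality and gives a monotone scheme, extending Bruggmann and Zenklusen [5]. That scheme subsamples, draws conditioned Poisson variables, and rounds the resulting fractional point with exponential variables.

The shortest earlier argument we know for this constant uses the attenuation of Lee and Singla [9] for a single item. An element arriving at a uniform time $t$ is considered only with probability $\exp(-tx_e)$. Attenuation extends to graphs [3] and hypergraphs; see [11] for this history and a generalization to matchoids.

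### 1.3 Knapsack problem

For sizes $a\in[0,1]^n$, a set is feasible if its total size is at most $1$. The fractional polytope is $P(a)=\{x\in[0,1]^n:\sum_ja_jx_j\le1\}$, and $P_I(a)$ is its integer hull. An instance has *class $k$* if all sizes lie in $(\frac1{k+1},\frac1k]$.

Theorem 4.1 of [15] bounds the correlation gap of class-$k$ instances from below by $\frac{1-e^{-2}}2$, through three reductions and estimates of binomial and Poisson distribution functions. A second proof there combines two monotone schemes, with balancedness $\frac{1-e^{-2}}2$ for class $1$ and $\frac49$ for sizes at most $\frac12$. For arbitrary sizes, the thesis gives a monotone $0.279$-balanced scheme. Ma, MacRury and Stein [10] later reached $\frac13$ with a forward-backward online scheme.

### 1.4 $k$-column sparse packing problem

A $k$-CS-PIP is given by a matrix $a\in[0,1]^{m\times n}$ with at most $k$ non-zero entries per column. Its natural relaxation is
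$$P=\Big\{x\in[0,1]^n:\sum_ja_{ij}x_j\le1\ \ \forall i\in[m]\Big\},$$
and the feasible sets correspond to the integer points of $P$.

Bansal et al. [2] round $P$ with loss $8k$ and a strengthened relaxation with loss $ek+o(k)$. They also show that both integrality gaps are at least $2k-1$. Their first algorithm yields a monotone $(b,1-2kb)$-balanced CRS [7]. Brubach et al. [4] improve the loss for the strengthened relaxation to $2k+o(k)$.

Theorem 5.1 of [15] adapts the last method to $P$ and obtains balancedness $\frac1{4k+o(k)}$. It uses three size classes, three kinds of blocking events, Chernoff bounds, removal of high-degree vertices, and a graph coloring. We know of no simpler earlier proof.

### 1.5 Our results

Section 2 describes the common rule. Theorems 3.1, 4.1 and 5.1 then prove the three main theorems of [15] at full strength. No proof relies on an outside result.

In Section 3, the scheme for hypergraphs draws one number per hyperedge and keeps the local minima. The exponential weight and the resulting integral come from the attenuation method [9]. Our change is small: we use that weight as the density of the time itself, which removes the attenuation step.

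In Section 4, the class-$k$ theorem follows from this scheme and Jensen's inequality, for all $k$ at once. Two separate lemmas shorten the proof of the bound $\frac49$ and raise the monotone bound $0.279$ to $\frac13$.

Section 5 contains the largest simplification. Representing items by random arcs reduces the whole analysis to one union bound, with no size classes. The closest earlier device we know is that of Adamczyk and Włodarczyk [1], who use random points and randomly blocked intervals in a sequential scheme for one knapsack with sizes at most $\frac12$. The arcs also determine the integrality gap of $P$, left open in [15], up to an additive $2$.

### 1.6 Notation

We write $z(S)=\sum_{e\in S}z_e$ for a vector $z$, and $\chi^S$ for the characteristic vector of $S$. The set $N(e)$ consists of all hyperedges meeting $e$, including $e$. Elements with $x_e=0$ are never sampled, so we delete them throughout.

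## 2 Pairwise blocking and its properties

**Definition 2.1.** In a *pairwise rule*, the elements draw independent labels $\theta_e$, independently of the input $A$. For $f\ne e$, whether $f$ *blocks* $e$ is determined by $e,f,\theta_e,\theta_f$. The output $\pi_x(A)$ consists of the elements of $A$ that are blocked by no other element of $A$. In particular, a blocked element can still block others.

**Lemma 2.1.** *Every pairwise rule is monotone and satisfies*
$$\Pr[e\in\pi_x(R(x))\mid e\in R(x),\theta_e]=\prod_{f\ne e}\big(1-x_f\Pr[f\text{ blocks }e\mid\theta_e]\big).$$

*Proof.* For fixed labels, enlarging $A$ can only add blockers. Given $\theta_e$ and $e\in R(x)$, the events "$f\in R(x)$ and $f$ blocks $e$" are independent over $f\ne e$. ∎

## 3 Hypergraph matching problem

Define
$$g(\lambda)=\int_0^1\exp(-\lambda t)\,dt=\frac{1-\exp(-\lambda)}\lambda .$$
The integral shows that $g$ is decreasing and convex.

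**Theorem 3.1.** *The polytope $P(H)$ has a monotone $\big(b,\frac{1-e^{-bk}}{bk}\big)$-balanced CRS. In particular, its correlation gap is at least $\frac{1-e^{-k}}k$.*

*Proof.* Put $\tau_e=-\ln(1-x_e)/x_e\in[1,\infty]$, so that $\int_0^{\tau_e}\exp(-x_et)\,dt=1$. We use the following pairwise rule.

> **Algorithm 1.** Each hyperedge $e$ draws a time $T_e$ with density $\exp(-x_et)$ on $[0,\tau_e)$. Another hyperedge $f$ blocks $e$ if $f\in N(e)$ and $T_f\le T_e$. Return the unblocked members of $A$.

Of two intersecting hyperedges, one blocks the other, so the output is a matching. Lemma 2.1 gives monotonicity. For every $f$ and $t\ge0$,
$$1-x_f\Pr[T_f\le t]\ \ge\ 1-x_f\int_0^t\exp(-x_fs)\,ds\ =\ \exp(-x_ft).$$
By Lemma 2.1 and $\tau_e\ge1$, every $x\in(0,1]^E$ therefore satisfies
$$\Pr[e\in\pi_x(R(x))\mid e\in R(x)]\ \ge\int_0^1\exp(-x_et)\prod_{f\in N(e)\setminus\{e\}}\exp(-x_ft)\,dt\ =\ g\big(x(N(e))\big).\tag{1}$$
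If $x\in bP(H)$, each vertex of $e$ contributes at most $b$ to $x(N(e))$. The right-hand side is then at least $g(bk)$. ∎

*Remark.* The time can be generated as $T_e=-\ln(1-x_eU_e)/x_e$, with $U_e$ uniform on $[0,1)$. Integrating up to $\tau_e$ improves (1) to $\big(1-(1-x_e)^{\lambda/x_e}\big)/\lambda$, where $\lambda=x(N(e))$. For a projective plane of order $k-1$ with $x\equiv\frac1k$, this equals $\Pr[R(x)\ne\emptyset]/x(E)$. No scheme does better at that point, since any two lines meet.

## 4 Knapsack problem

### 4.1 Class-$k$ instances

We use the familiar device of splitting a cardinality constraint into random slots.

**Theorem 4.1.** *For every class-$k$ instance, $P(a)$ has a monotone $\frac{1-e^{-2}}2$-balanced CRS. In particular, its correlation gap is at least $\frac{1-e^{-2}}2$.*

*Proof.* The scheme is as follows.

> **Algorithm 2.** Assign every item of $[n]$ independently to one of $k$ slots, uniformly at random. View each item as a hyperedge whose only vertex is its slot, and run Algorithm 1 on $A$.

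The output has at most $k$ items, so it is feasible. The scheme is monotone for each assignment, hence also on average.

Let $x\in P(a)$. All sizes exceed $\frac1{k+1}$, so $x([n])\le k+1$. The total $x$-value $L_j$ in the slot of item $j$ thus satisfies
$$\mathbb E[L_j]=x_j+\frac{x([n])-x_j}k\le\Big(1-\frac1k\Big)+\frac{k+1}k=2.$$
By (1) and Jensen's inequality, a sampled item $j$ is kept with probability at least $\mathbb E[g(L_j)]\ge g(2)$. ∎

### 4.2 Small items and general instances

The next two lemmas cover the other knapsack guarantees of [15] and are not used elsewhere. The first keeps the scheme of [15] and shortens its analysis.

**Lemma 4.1.** *If all sizes are at most $\frac12$, then $P(a)$ has a monotone $\frac49$-balanced CRS.*

*Proof.* We first show that $\frac23P(a)\subseteq P_I(a)$. A non-integral vertex of $P(a)$ has the form $z=\chi^S+\theta\chi^{\{j\}}$ with $j\notin S$ and $0<\theta<1$. Since $P_I(a)$ is down-closed, it suffices to find three feasible sets whose average dominates $\frac23z$.

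If $\theta\le\frac12$, take $S,S,\{j\}$. Otherwise $a(S)\le1-\frac{a_j}2\le\frac32(1-a_j)$. Starting from singletons, merge parts of $S$ as long as the merged part has size at most $1-a_j$. Any two final parts together exceed $1-a_j$, so three would exceed $\frac32(1-a_j)$. Hence there are only two parts $S_1,S_2$, possibly empty, and we take $S$, $S_1\cup\{j\}$, $S_2\cup\{j\}$.

Let $h(s)=1$ for $s\le1$ and $h(s)=\frac2{3s}$ for $s>1$. By the inclusion just proved, $h(a(A))\chi^A\in P_I(a)$. Return a random feasible set with these marginals. This is monotone because $h$ is non-increasing.

On $[0,\infty)$, the function $h$ lies above $\frac89-\frac{8s}{27}$, the tangent to $\frac2{3s}$ at $s=\frac32$. Since $\mathbb E[a(R(x))\mid j\in R(x)]\le\frac32$ for every item $j$, the balancedness is at least $\frac49$. ∎

**Lemma 4.2.** *For arbitrary sizes, $P(a)$ has a monotone $\frac13$-balanced CRS.*

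*Proof.* Fix an order of the items by non-increasing size.

> **Algorithm 3.** Cut the ordered list $A$ into the least possible number $\beta(A)$ of consecutive feasible blocks, where $\beta(\emptyset)=1$. Return a uniformly random block.

Each item of $A$ is kept with probability $1/\beta(A)$. Deleting items cannot increase $\beta$, so the scheme is monotone.

Let $j\in A$, $B=A\setminus\{j\}$ and $r=\beta(B)$. Then $\beta(A)\le1+r$: give the first item of $A$ its own block, and note that the remaining list is termwise no larger than $B$.

Suppose $r\ge2$, and cut $B$ greedily, closing a block when the next item does not fit. This produces at least $r$ blocks. The last two together have size above $1$. Every earlier block has size above $\frac12$, because the item that did not fit is no larger than the block. Thus $a(B)>r/2$, and
$$\frac1{\beta(A)}\ge\frac1{1+r}\ge\frac12-\frac r{12}\ge\frac12-\frac{a(B)}6.$$
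The middle inequality is equivalent to $(r-2)(r-3)\ge0$. The inequality between the outer terms also holds for $r=1$. Finally, take $A=R(x)$ conditioned on $j\in R(x)$, and use $\mathbb E[a(B)]\le1$. ∎

## 5 Contention resolution for the natural relaxation of $k$-CS-PIP

For items $j,f$, let $d_{jf}=\max\{a_{if}:a_{ij}>0\}$, with $\max\emptyset=0$. This is the largest size of $f$ in a constraint involving $j$. There are at most $k$ such constraints, so every $x\in P$ satisfies
$$\sum_fd_{jf}x_f\le\sum_{i:\,a_{ij}>0}\ \sum_fa_{if}x_f\le k.\tag{2}$$

**Theorem 5.1.** *For every $k\ge1$, the natural relaxation of $k$-CS-PIP has a monotone $\frac1{4k}$-balanced CRS.*

*Proof.* Run the following scheme with $p=\frac1{2k}$.

> **Algorithm 4.**
> 1. Retain each item of $A$ independently with probability $p$.
> 2. Each item $j$ draws an independent uniform point $u_j$ on the circle $\mathbb R/\mathbb Z$. Another item $f$ blocks $j$ if $u_j$ lies in the arc $[u_f,u_f+d_{jf})$.
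> 3. Return the retained items that are blocked by no other retained item.

For feasibility, fix a constraint $i$ and consider the arcs $[u_j,u_j+a_{ij})$ of the returned items with $a_{ij}>0$. If two arcs meet, one contains the starting point of the other, say $u_j\in[u_f,u_f+a_{if})$. Since $a_{if}\le d_{jf}$, item $f$ would then block $j$. So the arcs are disjoint, and their lengths sum to at most $1$.

For each outcome of the coins in step 1, Lemma 2.1 gives monotonicity.

On input $R(x)$, the retained set is distributed as $R(px)$. Given $u_j$, item $f$ blocks $j$ with probability $d_{jf}$. By Lemma 2.1 and (2), a sampled item $j$ is returned with probability
$$p\prod_{f\ne j}(1-p\,d_{jf}x_f)\ \ge\ p(1-pk)\ =\ \frac1{4k}.\tag{3}$$
∎

Applying the scheme to an optimal LP solution gives a polynomial-time $4k$-approximation.

*Remark.* Without step 1, the scheme is monotone and $(b,1-kb)$-balanced. Moreover, $1-pz\ge(1-p)^z$ for $z\in[0,1]$, so the left-hand side of (3) is at least $p(1-p)^k$. The choice $p=\frac1{k+1}$ therefore gives a monotone $\frac1{e(k+1)}$-balanced CRS.

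If monotonicity is not required, the arcs can be combined with two known techniques. One is ordering by weighted degree, as in Chan and Har-Peled [6] (compare the coloring in [4]). The other is accepting each item with an exactly prescribed probability, as in iterative packing [13, 14] and online contention resolution [8, 12].

**Theorem 5.2.** *The natural relaxation of $k$-CS-PIP has a $\frac1{2k+1}$-balanced CRS. Hence its integrality gap is at most $2k+1$.*

*Proof.* By (2), every non-empty set $S$ of items satisfies
$$\sum_{j\in S}x_j\sum_{f\in S}(d_{jf}+d_{fj})x_f=2\sum_{j\in S}x_j\sum_{f\in S}d_{jf}x_f\le2k\,x(S).$$
So the inner sum on the left is at most $2k$ for some $j\in S$. Placing such an item last and recursing, we obtain an order with $\sum_{f<j}(d_{jf}+d_{fj})x_f\le2k$ for all $j$.

Let $c=\frac1{2k+1}$. Draw the points $u_j$ and process the items in this order. Call $j$ *free* if it neither blocks nor is blocked by a previously accepted item. Let $q_j$ be the probability of this event on input $R(x)$. If $j\in A$ is free, accept it with probability $c/q_j$. The output is feasible as in Theorem 5.1.

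Assume inductively that, on input $R(x)$, each $f<j$ is accepted with probability $cx_f$. The point $u_j$ is independent of all earlier points and decisions, so a union bound gives
$$q_j\ge1-\sum_{f<j}cx_f(d_{jf}+d_{fj})\ge1-2kc=c.$$
Thus $c/q_j$ is a probability. Being free is independent of the event $j\in R(x)$, so $j$ is accepted with probability exactly $cx_j$. ∎

Theorem 5.2 is an existence statement: we do not claim that the numbers $q_j$ can be computed exactly in polynomial time.

## 6 Conclusion and outlook

The three main theorems of [15] follow from one product formula with different labels. Together with the lower bound of [2], Theorem 5.2 places the worst-case integrality gap of the natural $k$-CS-PIP relaxation between $2k-1$ and $2k+1$. We leave open its exact value, and whether a monotone scheme can attain $\frac1{2k+1}$ for $k\ge2$. Our arguments also do not settle Conjecture 4.2 of [15], that every knapsack instance has correlation gap at least $\frac{1-e^{-2}}2$.
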